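\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\f}{\mathscr{F}}
\newcommand{\lr}{\mathcal{L}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\pr}{\mathcal{P}}
\newcommand{\hr}{\mathcal{H}}
\newcommand{\kr}{\mathcal{K}_R}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Weyl Chambers and Uniqueness Thresholds for Mean Field Games with Distribution-Dependent Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
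We study mean field games in $\br^n$ with a quadratic control cost and a possibly degenerate volatility $\sigma(t,m)$ which is $L$-Lipschitz in the distribution $m$. To a finite reflection group with $N$ mirrors we attach a class of convex costs. It imposes only convexity when $n=N=1$, and for $N=n^2$ it contains the costs with diagonally dominant Hessians. In this class, we bound the distance between optimal states with different volatilities by the moments of a Bessel-type process of dimension $n+2N$. No upper bound on the costs enters. For distribution-free costs with convexity parameter $\lambda$ relative to the class, and for the $2$-Wasserstein distance, the condition $(n+2N)L^2<2\lambda$ then gives a unique equilibrium on every horizon and at most one stationary equilibrium. This threshold is exact for the stationary problem. Its finite horizon version is optimal up to an absolute factor. We also treat small couplings in the costs, state constraints, large couplings under an angle condition, and, in dimension one and for sufficiently convex costs, a volatility $\sigma(t,x,m)$.

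\vskip 3mm
\noindent{\bf Keywords } MFGs, distribution-dependent volatility, uniqueness, Bessel process, reflection group

\noindent{\bf MR Subject Classification } 49N80, 93E20, 60H30, 35Q89
\end{abstract}

\section{Introduction}

This paper is concerned with uniqueness for the forward-backward partial differential equations (FBPDEs)
\begin{equation}\label{pde}
\left\{\begin{aligned}
&\frac{\partial u}{\partial t}+\tr[a(t,m_t)D^2u]-\frac12|Du|^2+f(t,x,m_t)=0,\quad (t,x)\in[0,T)\times\br^n;\\
&\frac{\partial m}{\partial t}-\tr[a(t,m_t)D^2m]-\operatorname{div}(mDu)=0,\quad (t,x)\in(0,T]\times\br^n;\\
&m|_{t=0}=m_0,\qquad u(T,x)=g(x,m_T),
\end{aligned}\right.
\end{equation}
where $a=\frac12\sigma\sigma^*$. They describe the equilibria $m$ of the mean field game (MFG)
\begin{equation}\label{mfg}
\left\{\begin{aligned}
&\hat\alpha\in\mathop{\rm argmin}_\alpha\ \e\Big[\int_0^T\Big(\frac12|\alpha_t|^2+f(t,X^\alpha_t,m_t)\Big)dt+g(X^\alpha_T,m_T)\Big];\\
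&dX_t^\alpha=\alpha_t\,dt+\sigma(t,m_t)\,dW_t,\quad X_0^\alpha\sim m_0;\qquad m_t=\lr(X_t^{\hat\alpha}).
\end{aligned}\right.
\end{equation}
A volatility depending on the distribution was proposed by Lasry and Lions \cite[Remark iv, p.~237]{LL}. Huang and Tang \cite{HT} proved existence for nondegenerate systems of this kind, with a general Hamiltonian and a volatility $\sigma(t,x,m)$. Their uniqueness theorem requires $\sigma$ to be independent of $m$. In their linear-quadratic example, the optimal feedback does not depend on $\sigma$. For other convex costs it does: the players move in anticipation of the future volatility, and this movement changes that volatility. We ask how strongly $\sigma$ may depend on $m$ before uniqueness is lost.

Our main result is a comparison theorem for the control problem (see Theorem~\ref{thm:main}). A root system $R$ in $\br^n$ with $N$ mirrors determines a cone $\kr$ of convex functions. Among functions with Lipschitz gradient, it consists of all the convex ones if $n=1$, and for a system with $N=n^2$ it contains those with diagonally dominant Hessian. Suppose that $f-\frac{\lambda^2}2|x|^2$ and $g-\frac\lambda2|x|^2$ belong to $\kr$ for some $\lambda\ge0$. Let $(X,Y)$ and $(X',Y')$ be the optimal states and adjoint processes for two volatilities which differ by at most $H$ in operator norm. We prove that
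\[
(X_t-X_t')\cdot(Y_t-Y_t')\ge\lambda|X_t-X_t'|^2-NH^2\qquad\text{almost surely}.
\]
Thus the optimal controls can separate the two states no faster than $2N$ additional dimensions of noise would. The constant is the same for all costs in the class, however stiff they are.

To describe the consequences, assume that these costs do not depend on $m$, and that $\sigma$ is $L$-Lipschitz for the $2$-Wasserstein distance. Then \eqref{mfg} has exactly one equilibrium if
\begin{equation}\label{intro:cond}
(n+2N)L^2\int_0^Te^{-2\lambda t}dt<1
\end{equation}
(see Theorem~\ref{thm:mfg}, which also allows small couplings in the costs). If $(n+2N)L^2<2\lambda$, this holds for every $T$, and there is at most one stationary equilibrium (see Theorem~\ref{thm:stat}). If $(n+2N)L^2>2\lambda>0$, some uniformly elliptic game in the class has a continuum of stationary equilibria (see Theorem~\ref{thm:sharp}). We find the exact stationary threshold for every Wasserstein order $p\in[1,2]$. For $n=1$ and the Kantorovich--Rubinstein distance used in \cite{HT}, it is
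\[
L^2=\frac{\pi\lambda}{4}.
\]
On a finite horizon we do not find the exact constant, but we show that \eqref{intro:cond} is optimal up to an absolute factor, for every $R$, $\lambda$ and $T$ (see Theorem~\ref{thm:finite}). Since $N$ can be arbitrarily large when $n\ge2$, a restriction on the convex costs is necessary in those dimensions.

Global uniqueness for MFGs is usually obtained from the Lasry--Lions condition \cite{LL} or from displacement monotonicity \cite{Ah,GMMZ}, with a volatility that does not depend on $m$. Controlled volatility with a separable Hamiltonian is treated in \cite{MZZ1}, and short time results for general coefficients are given in \cite{CCD,MZZ2}. Small mean field effect conditions are developed in \cite{BTWY,BHTY1}. The work closest to ours is that of Bensoussan, Huang, Tang and Yam \cite{BHTY2}. They obtain global well-posedness and classical solutions of the master equation for a volatility which is affine in $x$ and nonlinear in $m$. Their drifts and running costs are more general than those of \eqref{mfg}. However, their condition \cite[(2.4)]{BHTY2} involves an upper bound for the Hessians of the costs. For fixed convexity, the admissible dependence of $\sigma$ on $m$ tends to zero as this bound grows. Condition \eqref{intro:cond} contains no such bound, and so it extends to singular costs and to state constraints compatible with $R$ (see Corollary~\ref{cor:constraint}).

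Those results rest on an energy identity in expectation, as in Peng and Wu \cite{PW}. We use instead a pathwise maximum principle for a finite family of singular barriers, one for each edge of the Weyl chambers. Two-point maximum principles for gradients were used by Andrews and Clutterbuck \cite{AC} and, through couplings, by Conforti \cite{Co}, to estimate the convexity of a single solution. Here two equations with different diffusion matrices are compared. The extremal process is the Brownian motion in a Weyl chamber of Dyson \cite{Dy} and Grabiner \cite{Gr}, with a linear restoring drift. It is the optimal state of a constrained problem of the type studied in \cite{LL0}.

Section~\ref{sec:comp} proves the comparison theorem, and Section~\ref{sec:mfg} applies it to MFGs. Section~\ref{sec:more} gives two further uniqueness results. One allows large couplings under an angle condition. The other concerns the general system of \cite{HT}, in dimension one and with sufficiently convex costs. Section~\ref{sec:ex} contains the extremal examples.

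\subsection{Notations}
The probability space carries an $n$-dimensional Brownian motion $W$ and an independent atomless $\sigma$-field $\f_0$. Together they generate the completed filtration $\{\f_t\}$. Controls are progressively measurable and square integrable. We write $\lr(\xi)$ for the law of $\xi$ and $\|\xi\|_p=(\e|\xi|^p)^{1/p}$. For a matrix, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. The space $\pr_p$ of probability measures on $\br^n$ with finite $p$-th moment carries the Wasserstein distance $d_p$, and $|m|_p:=d_p(m,\delta_0)$. Throughout, $p\in[1,2]$ and $\lambda\ge0$. We denote by $G_d$ a standard Gaussian vector in $\br^d$, and we set
\[
v_\lambda(t):=\int_0^te^{-2\lambda r}dr.
\]

\section{Comparison of optimal states}\label{sec:comp}

\subsection{Change of the volatility}
A \emph{root system} is a finite set $R$ of unit vectors which spans $\br^n$ and is invariant under the reflection in each hyperplane $\nu^\perp$, $\nu\in R$. These $N:=\#R/2$ hyperplanes are the \emph{mirrors}. The connected components of the complement of their union are the \emph{chambers}. We fix $R$ and set
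\[
\kappa_p:=\|G_{n+2N}\|_p,\qquad\text{so that}\quad \kappa_p^2\le\kappa_2^2=n+2N\le3N .
\]

\begin{definition}
The cone $\kr$ consists of the functions $\phi\in C^1(\br^n)$ with Lipschitz gradient such that
\begin{equation}\label{class}
\omega\cdot(D\phi(x)-D\phi(x'))\ge0
\end{equation}
whenever $\omega$ and $x-x'$ lie in the closure of the same chamber.
\end{definition}

The choice $\omega=x-x'$ shows that these functions are convex. A root has a constant sign on a chamber. Hence $\ell(\nu\cdot x)\in\kr$ if $\nu\in R$ and $\ell$ is convex with Lipschitz derivative. For the same reason, $\kr$ contains every $C^2$ function whose Hessian is bounded and is at each point a nonnegative combination of the matrices $\nu\nu^*$. In particular $|x|^2\in\kr$. Indeed, $\sum_\nu\nu\nu^*$ commutes with the reflections, so each root $\nu$ is an eigenvector with an eigenvalue $c_\nu>0$, and $I=\sum_\nu c_\nu^{-1}\nu\nu^*$.

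\begin{example}\label{ex}
(i) For $n=1$ we have $R=\{\pm1\}$ and $N=1$, and \eqref{class} is convexity. Here $\kappa_1^2=8/\pi$.

(ii) For $R=\{\pm e_i\}\cup\{(\pm e_i\pm e_j)/\sqrt2:\ i<j\}$ we have $N=n^2$. The cone $\kr$ contains all $C^2$ functions with bounded Hessian such that $\partial_{ii}\phi\ge\sum_{j\ne i}|\partial_{ij}\phi|$ for every $i$.

(iii) For $n,k\ge2$, take the unit normals, in the first coordinate plane, of $k$ equally spaced lines through the origin, together with $\pm e_3,\dots,\pm e_n$. Then $N=k+n-2$.
\end{example}

We call costs $f(t,x)$, $g(x)$ \emph{regular} if they are convex in $x$, continuous together with their gradients, and the gradients are Lipschitz in $x$ uniformly in $t$. For $\xi\in L^2(\f_0)$ and a bounded progressively measurable $\br^{n\times n}$-valued process $s$, we minimize
\begin{equation}\label{control}
J(\alpha)=\e\Big[\int_0^T\Big(\frac12|\alpha_t|^2+f(t,X_t)\Big)dt+g(X_T)\Big],\qquad X_t=\xi+\int_0^t\alpha_r\,dr+\int_0^ts_r\,dW_r .
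\end{equation}
For regular costs, $J$ is differentiable and strongly convex with modulus one. So it has a unique minimizer. The first order condition, which is necessary and sufficient, says that $\alpha=-Y$, where
\begin{equation}\label{fbsde}
dX_t=-Y_t\,dt+s_t\,dW_t,\quad dY_t=-Df(t,X_t)\,dt+Z_t\,dW_t,\quad X_0=\xi,\quad Y_T=Dg(X_T),
\end{equation}
and $\e[\sup_t(|X_t|^2+|Y_t|^2)+\int_0^T|Z_t|^2dt]<\infty$. The gradient of $J$ is Lipschitz in $(\xi,s)$ for the $L^2$ norms, and hence so is the minimizer. For deterministic $s$, the law of $X$ depends on $\xi$ only through $\lr(\xi)$. Our structural assumption is the following.

\medskip
\textbf{(C)} The costs are regular, $f(t,\cdot)-\frac{\lambda^2}2|\cdot|^2\in\kr$ for all $t$, and $g-\frac\lambda2|\cdot|^2\in\kr$.

\begin{theorem}\label{thm:main}
Assume (C). Let $(X,Y)$ and $(X',Y')$ solve \eqref{fbsde} with data $(\xi,s)$ and $(\xi',s')$, where $\|s_t-s_t'\|\le H$ for a constant $H$. Then, for all $t\in[0,T]$,
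\begin{gather}
(X_t-X_t')\cdot(Y_t-Y'_t)\ge\lambda|X_t-X'_t|^2-NH^2\quad\text{a.s.},\label{point}\\
\|X_t-X_t'\|_p\le e^{-\lambda t}\|\xi-\xi'\|_p+\kappa_p\sqrt{v_\lambda(t)}\,H.\label{moment}
\end{gather}
\end{theorem}

\begin{remark}
With $s=\eps I$ and $s'=0$, \eqref{moment} is a vanishing noise rate for optimal trajectories which is uniform over the class. For $\lambda>0$ and arbitrary $T$, neither $N$ nor $\kappa_p$ can be lowered (see Remark~\ref{rk:sharp}).
\end{remark}

The proof has three parts. We may assume $H>0$. Set
\[
z:=X-X',\quad P:=Y-Y'-\lambda z,\quad h:=s-s',\quad q:=Df(t,X)-Df(t,X')-\lambda^2z .
\]
Then, for a square integrable process $\zeta$,
\begin{equation}\label{diff}
dz=-(P+\lambda z)\,dt+h\,dW,\qquad dP=(\lambda P-q)\,dt+\zeta\,dW .
\end{equation}
No estimate of $\zeta$ will be needed, because our barriers are affine in $P$ with constant coefficients.

\subsubsection{Geometry of the chambers}
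We recall the following facts from \cite[Chapter 1]{Hu}. For a chamber $C$, let $R_C$ be the set of the $N$ roots which are positive on $C$. It contains a basis $\nu_1,\dots,\nu_n$ of $\br^n$ such that $C=\{z:\nu_i\cdot z>0\text{ for all }i\}$. The reflection in $\nu_i^\perp$ permutes $R_C\setminus\{\nu_i\}$. Consequently $\rho:=\sum_{\nu\in R_C}\nu$ satisfies $\nu_i\cdot\rho=1$, and so $\rho\in C$.

The polynomial $\Pi(z):=\prod_{\nu\in R_C}\nu\cdot z$ changes sign under each reflection, and so does $\Delta\Pi$. Thus $\Delta\Pi$ is divisible by $\Pi$, and its degree forces $\Delta\Pi=0$. For $z\in C$, put
\[
b:=D\log\Pi=\sum_{\nu\in R_C}\frac{\nu}{\nu\cdot z},\qquad A:=-Db=\sum_{\nu\in R_C}\frac{\nu\nu^*}{(\nu\cdot z)^2}.
\]
Then
\begin{equation}\label{harm}
z\cdot b=N,\qquad |b|^2=\tr A,\qquad Ab=\sum_{\nu\in R_C}\frac{\nu}{(\nu\cdot z)^3}.
\end{equation}
The second identity is $\Delta\Pi=0$, and the third is obtained by differentiating the second.

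The \emph{edges} of $C$ are the generators $\omega_1,\dots,\omega_n$ of the extreme rays of $\bar C$. We number them so that $\omega_i\cdot\nu_j=0$ for $i\ne j$, and normalize them by
\[
\omega_i\cdot\rho=\sum_{\nu\in R}(\nu\cdot\omega_i)^+=1.
\]
This normalization does not depend on $C$. Let $\mathcal E$ be the finite set of the edges of all chambers. For $\omega\in\mathcal E$, let
\[
R_\omega:=\{\nu\in R:\nu\cdot\omega>0\},\qquad U_\omega:=\{z:\nu\cdot z>0\text{ for all }\nu\in R_\omega\}.
\]
We have
\begin{equation}\label{star}
z\in U_\omega\cap\bar C\quad\Longrightarrow\quad\omega\text{ is an edge of }C.
\end{equation}
Indeed, the open set $U_\omega$ then meets $C$, so $R_\omega\subset R_C$, which means $\omega\in\bar C$. If $\omega$ is a sum of two vectors of $\bar C$, each root orthogonal to $\omega$ is orthogonal to both. These roots span a hyperplane, so $\omega$ is extreme.

On $U_\omega$ we define
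\[
b_\omega(z):=\sum_{\nu\in R_\omega}\frac{\nu\cdot\omega}{\nu\cdot z},\qquad a_\omega(z):=\sum_{\nu\in R_\omega}\frac{\nu\cdot\omega}{(\nu\cdot z)^2}\,\nu,\qquad c_\omega(z):=\sum_{\nu\in R_\omega}\frac{\nu\cdot\omega}{(\nu\cdot z)^3}.
\]
We set $b_\omega=+\infty$ outside $U_\omega$, so that $b_\omega:\br^n\to(0,+\infty]$ is continuous. The barriers, and their largest violation, are
\[
\Gamma_\omega(z,P):=\omega\cdot P+H^2b_\omega(z),\qquad \Theta(z,P):=\max_{\omega\in\mathcal E}\Gamma_\omega(z,P)^- .
\]
The function $\Theta$ is continuous, and $0\le\Theta\le K_0|P|$ with $K_0:=\max_{\mathcal E}|\omega|$.

\begin{lemma}\label{lem:geom}
There is a constant $K$, depending only on $R$, such that for $\omega\in\mathcal E$, $z\in U_\omega$ and $P\in\br^n$,
\[
a_\omega\cdot P+H^2c_\omega\le K|a_\omega|\,(\Gamma_\omega+\Theta).
\]
\end{lemma}

\begin{proof}
Both sides are continuous on $U_\omega\times\br^n$, so we may assume that $z$ lies in a chamber $C$. By \eqref{star}, $\omega=\omega_i$ is an edge of $C$, and $a_\omega=A\omega_i$. We claim that
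\begin{equation}\label{sign}
\omega_i\cdot A\nu_j=\sum_{\nu\in R_C}\frac{(\nu\cdot\omega_i)(\nu\cdot\nu_j)}{(\nu\cdot z)^2}\le0,\qquad j\ne i .
\end{equation}
The root $\nu_j$ and the roots orthogonal to it contribute zero. The other roots of $R_C$ form pairs $\nu$, $\nu'=\nu-2(\nu\cdot\nu_j)\nu_j$ with $\nu\cdot\nu_j>0$. For such a pair,
\[
\nu'\cdot\omega_i=\nu\cdot\omega_i\ge0,\qquad\nu'\cdot\nu_j=-\nu\cdot\nu_j,\qquad0<\nu'\cdot z<\nu\cdot z .
\]
So each pair has a nonpositive sum, and \eqref{sign} follows.

Let $\Gamma:=P+H^2b$. Since $\omega_j\cdot(\Gamma+\Theta\rho)=\Gamma_{\omega_j}+\Theta$, we have
\[
\Gamma+\Theta\rho=\sum_{j=1}^n\gamma_j\nu_j,\qquad\gamma_j=\frac{\Gamma_{\omega_j}+\Theta}{\omega_j\cdot\nu_j}\ge0 .
\]
Also $\omega_i\cdot A\rho\ge0$, because $\omega_i,\rho\in\bar C$. From \eqref{harm} and \eqref{sign},
\[
a_\omega\cdot P+H^2c_\omega=\omega_i\cdot A\Gamma=\sum_j\gamma_j\,\omega_i\cdot A\nu_j-\Theta\,\omega_i\cdot A\rho\le\gamma_i|a_\omega| .
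\]
We take for $K$ the largest of the finitely many numbers $1/(\omega_i\cdot\nu_i)$.
\end{proof}

\subsubsection{The maximum principle}
We shall use the following observation three times: a continuous nonnegative local submartingale which has an integrable supremum and ends at zero vanishes identically.

\begin{lemma}\label{lem:max}
Almost surely, $\Gamma_\omega(z_t,P_t)\ge0$ for all $\omega\in\mathcal E$ and $t\in[0,T]$.
\end{lemma}

\begin{proof}
Write $\Theta_t=\Theta(z_t,P_t)$. By (C) and \eqref{star}, $\omega\cdot q_t\ge0$ when $z_t\in U_\omega$, and $\omega\cdot P_T\ge0$ when $z_T\in U_\omega$. Hence $\Theta_T=0$. Since $\Theta_t\le K_0|P_t|$, it suffices to show that $\Theta_t$ is a local submartingale up to each time $\tau_k:=\inf\{t:|P_t|\ge k\}\wedge T$.

Let $\chi$ be smooth and nondecreasing, with $\chi(r)=r$ for $r\le1+kK_0/H^2$, and constant near $+\infty$. Then $\chi(b_\omega)$ is smooth on $\br^n$, and
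\[
S^\omega:=-\omega\cdot P-H^2\chi(b_\omega(z))
\]
is an It\^o process. On $\{\tau_k>0\}$ and up to $\tau_k$, we have $\Theta=\max\{0,\max_\omega S^\omega\}$. Moreover, when $S^\omega>0$, we have $z\in U_\omega$ and $\chi$ is the identity near $b_\omega(z)$.

List the processes $0$ and $S^\omega$ in a fixed order, with $0$ first. Repeated use of Tanaka's formula shows that $d\Theta$ is the differential of the first process attaining the maximum, plus that of a nondecreasing process. So we only have to prove that the drift of $\Gamma_\omega$ is nonpositive when $\Gamma_\omega=-\Theta<0$.

We have $Db_\omega=-a_\omega$ and $a_\omega\cdot z=b_\omega$. By \eqref{diff}, this drift equals
\[
\lambda\,\omega\cdot P-\omega\cdot q+H^2\Big(a_\omega\cdot P+\lambda b_\omega+\sum_{\nu\in R_\omega}\frac{(\nu\cdot\omega)\,|h^*\nu|^2}{(\nu\cdot z)^3}\Big)\le\lambda\Gamma_\omega+H^2\big(a_\omega\cdot P+H^2c_\omega\big).
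\]
When $\Gamma_\omega=-\Theta<0$, the right-hand side is nonpositive by Lemma~\ref{lem:geom}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
Choose a chamber $C$ with $z_t\in\bar C$, and write $z_t=\sum_jt_j\omega_j$, keeping only the terms with $t_j>0$. Then $z_t\in U_{\omega_j}$ for each of these $j$. Lemma~\ref{lem:max} gives
\[
0\le\sum_jt_j\Gamma_{\omega_j}(z_t,P_t)=z_t\cdot P_t+H^2\,\#\{\nu\in R:\nu\cdot z_t>0\}\le z_t\cdot P_t+NH^2 .
\]
This is \eqref{point}.

Now let $d=n+2N$ and fix $t$. For $y\in\br^d$, $r\le t$ and $\eps>0$, define
\[
\varphi(y):=(\eps+|y|^2)^{p/2},\qquad\Psi(r,y):=\e\,\varphi\big(e^{-\lambda(t-r)}y+H\sqrt{v_\lambda(t-r)}\,G_d\big).
\]
The function $\Psi$ is smooth, is convex and radial in $y$, and has a gradient of linear growth. It solves $\partial_r\Psi+\frac{H^2}2\Delta\Psi-\lambda y\cdot D\Psi=0$. At a point $(z,0)\in\br^n\times\br^{2N}$, radial symmetry shows that $D\Psi=\varrho\,(z,0)$ and that the Laplacian in the last $2N$ variables is $2N\varrho$, for one number $\varrho\ge0$. By \eqref{diff}, \eqref{point} and convexity, the drift of $\Psi(r,(z_r,0))$ is
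\[
\partial_r\Psi-\lambda z\cdot D_z\Psi-\varrho\,z\cdot P+\frac12\tr[hh^*D_z^2\Psi]\le\partial_r\Psi-\lambda z\cdot D_z\Psi+\frac{H^2}2(2N\varrho+\Delta_z\Psi)=0 .
\]
We take expectations and let $\eps\to0$. With $G_d$ independent of $z_0$, we get
\[
\|z_t\|_p\le\big\|e^{-\lambda t}(z_0,0)+H\sqrt{v_\lambda(t)}\,G_d\big\|_p,
\]
and \eqref{moment} follows.\qed

\subsection{Change of the costs}

\begin{lemma}\label{lem:cost}
Let $X$ and $X'$ be the optimal states for the same $(\xi,s)$ and for costs $(f,g)$ and $(f',g')$ satisfying (C). If $|Df-Df'|\le e_f$ and $|Dg-Dg'|\le e_g$ for constants $e_f,e_g$, then almost surely
\[
|X_t-X_t'|\le v_{\lambda/2}(T)^2e_f+v_\lambda(T)e_g,\qquad t\in[0,T].
\]
\end{lemma}

\begin{proof}
Equations \eqref{diff} hold with $h=0$ and $q=Df(t,X)-Df'(t,X')-\lambda^2z$. We have $q\cdot z\ge-e_f|z|$ and $z_T\cdot P_T\ge-e_g|z_T|$. Let
\[
\eta_t:=e^{-\lambda(T-t)}e_g+v_{\lambda/2}(T-t)e_f,\qquad S:=-z\cdot P-\eta|z| .
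\]
Then $\lambda\eta-\dot\eta=e_f$ and $S_T\le0$. When $S>0$, we have $z\ne0$ and $|P|>\eta$, and the drift of $S$ is
\[
|P|^2+q\cdot z+(\lambda\eta-\dot\eta)|z|+\eta\,\frac{z\cdot P}{|z|}\ge|P|^2-\eta|P|\ge0 .
\]
So $S^+$ is a local submartingale bounded by $|z||P|$, and it vanishes. Therefore $\frac d{dt}|z|\le-\lambda|z|+\eta$ almost everywhere. We integrate from $z_0=0$.
\end{proof}

\begin{lemma}\label{lem:mono}
Fix $(\xi,s)$. Let regular costs $(f_k,g_k)$ increase pointwise to $(f,g)$, which may take the value $+\infty$. If the limit functional $J$ is not identically $+\infty$, it has a unique minimizer, and the optimal states satisfy $\sup_t\|X_t^k-X_t\|_2\to0$.
\end{lemma}

\begin{proof}
Let $\alpha^k$ minimize $J_k$. The values $V_k=J_k(\alpha^k)$ increase to some $V\le\inf J$. For $j\ge k$, strong convexity gives
\[
V_j\ge J_k(\alpha^j)\ge V_k+\frac12\e\int_0^T|\alpha^j_t-\alpha^k_t|^2dt .
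\]
So $\alpha^k$ converges to a control $\alpha$, and $J_k(\alpha)\le V$ for each $k$. Monotone convergence gives $J(\alpha)\le V$. Uniqueness follows from strict convexity.
\end{proof}

\section{Application to mean field games}\label{sec:mfg}

\subsection{Existence and uniqueness}
We make the following assumptions on MFG \eqref{mfg}.

\medskip
\textbf{(A1)} The function $\sigma:[0,T]\times\pr_p\to\br^{n\times n}$ is continuous, and $\|\sigma(t,m)-\sigma(t,m')\|\le L\,d_p(m,m')$.

\medskip
\textbf{(A2)} The functions $f,g,Df,Dg$ are jointly continuous, and $Df,Dg$ are Lipschitz in $x$ uniformly in $(t,m)$. For each $m\in\pr_p$, the costs $f(\cdot,\cdot,m)$ and $g(\cdot,m)$ satisfy (C). The gradients $Df$ and $Dg$ are Lipschitz in $m$ for $d_p$, with constants $\ell_f$ and $\ell_g$.

\begin{theorem}\label{thm:mfg}
Assume (A1), (A2) and
\begin{equation}\label{theta}
\theta:=L\kappa_p\sqrt{v_\lambda(T)}+\ell_f\,v_{\lambda/2}(T)^2+\ell_g\,v_\lambda(T)<1 .
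\end{equation}
Then MFG \eqref{mfg} has a unique equilibrium $m\in C^0([0,T],\pr_p)$ for every $m_0\in\pr_2$. The equilibria starting from $m_0$ and $m_0'$ satisfy
\begin{equation}\label{stab}
\sup_{t\le T}d_p(m_t,m_t')\le\frac{d_p(m_0,m_0')}{1-\theta}.
\end{equation}
For $\lambda>0$, condition \eqref{theta} holds on every horizon if $\frac{L\kappa_p}{\sqrt{2\lambda}}+\frac{\ell_f}{\lambda^2}+\frac{\ell_g}{2\lambda}\le1$.
\end{theorem}

\begin{remark}\label{rk:pde}
Under these assumptions, FBPDEs \eqref{pde} have at most one solution such that $u\in C^{1,2}([0,T]\times\br^n)$, $Du$ is uniformly Lipschitz in $x$, and $m\in C^0([0,T],\pr_2)$ is a weak solution. Indeed, a weak solution in $C^0([0,T],\pr_2)$ of a Fokker--Planck equation with Lipschitz drift and volatility is the flow of laws of the corresponding stochastic differential equation, by the superposition principle \cite{Tr}. The verification argument, as in \cite[Section 3.2]{HT}, then shows that $m$ is an equilibrium and $u$ is its value function.
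\end{remark}

\begin{proof}
For $\mu\in C^0([0,T],\pr_p)$, let $X^{\xi,\mu}$ be the optimal state of \eqref{control} with volatility $\sigma(t,\mu_t)$ and costs $f(t,x,\mu_t)$, $g(x,\mu_T)$. We first change the initial value and the volatility by Theorem~\ref{thm:main}, and then the costs by Lemma~\ref{lem:cost}. This gives
\begin{equation}\label{contr}
\|X^{\xi,\mu}_t-X_t^{\xi',\mu'}\|_p\le e^{-\lambda t}\|\xi-\xi'\|_p+\theta\sup_{r\le T}d_p(\mu_r,\mu_r').
\end{equation}
So $\mu\mapsto(\lr(X_t^{\xi,\mu}))_{t\le T}$ is a contraction of $C^0([0,T],\pr_p)$. Its fixed points are the equilibria. To get \eqref{stab}, take for $(\xi,\xi')$ an optimal coupling of $m_0$ and $m_0'$.
\end{proof}

\begin{corollary}\label{cor:constraint}
Assume (A1), $L\kappa_p\sqrt{v_\lambda(T)}<1$ and $m_0\in\pr_2$. Let $(f,g)$ be independent of $m$ and be an increasing pointwise limit, with values in $(-\infty,+\infty]$, of costs satisfying (C). Then MFG \eqref{mfg} has at most one equilibrium of finite cost. It has exactly one if \eqref{control} has a finite value for every continuous deterministic $s$.
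\end{corollary}

\begin{proof}
By Lemma~\ref{lem:mono}, estimate \eqref{moment} passes to the limit for any two volatilities with finite value. We repeat the contraction argument.
\end{proof}

For $n=1$, Moreau envelopes show that the corollary applies to all proper lower semicontinuous $f(x)$, $g(x)$ for which $f-\frac{\lambda^2}2x^2$ and $g-\frac\lambda2x^2$ are convex. In any dimension, it allows the state to be constrained to a convex polyhedron whose faces are parallel to mirrors. With $R$ as in Example~\ref{ex}(ii), this includes boxes and ordering constraints.

\subsection{Stationary equilibria}
Let $\sigma$ and $f$ be independent of $t$. We call $m\in\pr_2$ a \emph{stationary equilibrium} if the system
\begin{equation}\label{statfb}
dX_t=-Y_t\,dt+\sigma(m)\,dW_t,\qquad dY_t=-Df(X_t,m)\,dt+Z_t\,dW_t,\qquad t\ge0,
\end{equation}
has a solution, square integrable on bounded intervals, with $\lr(X_t)=m$ for all $t$ and $\sup_t\|Y_t\|_2<\infty$. By It\^o's formula with $Y=Du(X)$, this includes every solution $(\Lambda,u,m)$ of the ergodic system
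\[
\tr[a(m)D^2u]-\frac12|Du|^2+f(x,m)=\Lambda,\qquad\tr[a(m)D^2m]+\operatorname{div}(mDu)=0
\]
with $u\in C^3$, $D^2u$ bounded and $m\in\pr_2$.

\begin{theorem}\label{thm:stat}
Let $\lambda>0$. Let $\sigma$ and $f$ be independent of $t$ and satisfy (A1) and (A2), the latter with $g=\frac\lambda2|x|^2$. If
\[
\theta_\infty:=\frac{L\kappa_p}{\sqrt{2\lambda}}+\frac{\ell_f}{\lambda^2}<1,
\]
there is at most one stationary equilibrium.
\end{theorem}

\begin{proof}
Let $m$ be a stationary equilibrium, with processes $(X,Y)$. Let $(X^T,Y^T)$ solve \eqref{fbsde} on $[0,T]$ with data $X_0$, $\sigma(m)$, $f(\cdot,m)$ and $g=\frac\lambda2|x|^2$. We first show that $X_t^T\to X_t$ in $L^2$ as $T\to\infty$.

The differences satisfy \eqref{diff} with $h=0$, $z_0=0$, $q\cdot z\ge0$ and $P_T=Y_T-\lambda X_T$. So $\beta:=-\e[z\cdot P]$ satisfies $\beta(0)=0$ and $\dot\beta\ge\|P\|_2^2$. From $z_t=-\int_0^te^{-\lambda(t-r)}P_r\,dr$ we get $2\lambda\|z_t\|_2^2\le\beta(t)$. Together with $\beta\le\|z\|_2\|P\|_2$, this gives $2\lambda\beta\le\|P\|_2^2\le\dot\beta$. Hence
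\[
4\lambda^2\|z_t\|_2^2\le2\lambda e^{-2\lambda(T-t)}\beta(T)\le e^{-2\lambda(T-t)}\|Y_T-\lambda X_T\|_2^2\longrightarrow0 .
\]
For two stationary equilibria $m,m'$, we apply \eqref{contr} to these approximations and let $T\to\infty$. This yields
\[
d_p(m,m')\le e^{-\lambda t}\|X_0-X_0'\|_p+\theta_\infty\,d_p(m,m').
\]
Letting $t\to\infty$, we obtain $m=m'$.
\end{proof}

\subsection{The master field}
Under the assumptions of Theorem~\ref{thm:mfg}, the game on $[t,T]$ starting from $\mu\in\pr_2$ has a unique equilibrium $m^{t,\mu}$. Let $U(t,x,\mu)$ be the value of a player who starts from $x$ at time $t$ and faces $m^{t,\mu}$.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:mfg}, the value function of every equilibrium $m$ is $u(t,x)=U(t,x,m_t)$. The field $D_xU(t,x,\mu)$ is Lipschitz in $x$ and, for $d_p$, in $\mu$, uniformly in $t\in[0,T]$.
\end{corollary}

\begin{proof}
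A solution of \eqref{fbsde} remains a solution on $[t,T]$. So the restriction of $m$ to $[t,T]$ is $m^{t,m_t}$, which proves the first assertion. Let $X$ be the optimal state starting from $(t,x)$. The envelope formula gives
\[
D_xU(t,x,\mu)=\e\Big[Dg(X_T,m_T^{t,\mu})+\int_t^TDf(r,X_r,m_r^{t,\mu})\,dr\Big].
\]
The second assertion follows from \eqref{stab} and \eqref{contr}.
\end{proof}

Lipschitz bounds of this kind are used in \cite{CCD} to continue local classical solutions of the master equation. We do not study the differentiability of $U$ in $\mu$ here.

\section{Two further uniqueness results}\label{sec:more}

\subsection{Large couplings}
Condition \eqref{theta} limits the dependence of the costs on $m$. This limit and the root system can both be replaced by the $\delta$-monotonicity of Kovalev \cite{Ko}, imposed in $L^2$.

\medskip
\textbf{(A2')} The functions $f,g$ are convex in $x$ and jointly continuous together with $Df,Dg$. These gradients are Lipschitz in $(x,m)\in\br^n\times\pr_2$ uniformly in $t$. There is $\delta\in(0,1]$ such that each of the maps $F(\xi)=Df(t,\xi,\lr(\xi))-\lambda^2\xi$ and $F(\xi)=Dg(\xi,\lr(\xi))-\lambda\xi$ satisfies
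\begin{equation}\label{angle}
\e[(F(\xi)-F(\xi'))\cdot(\xi-\xi')]\ge\delta\,\|F(\xi)-F(\xi')\|_2\,\|\xi-\xi'\|_2,\qquad\xi,\xi'\in L^2 .
\end{equation}

Condition \eqref{angle} is unchanged when $F$ is multiplied by a positive constant. It holds for every strongly monotone Lipschitz map, with $\delta$ the ratio of the two constants.

\begin{theorem}\label{thm:angle}
Assume (A2'). Let $\sigma$ be continuous, with $|\sigma(t,m)-\sigma(t,m')|\le L\,d_2(m,m')$. If $L^2v_\lambda(T)<\delta$, then MFG \eqref{mfg} has a unique equilibrium for every $m_0\in\pr_2$.
\end{theorem}

\begin{proof}
For $s\in C^0([0,T],\br^{n\times n})$, consider \eqref{fbsde} with $Df(t,X_t,\lr(X_t))$ and $Dg(X_T,\lr(X_T))$ in place of $Df$ and $Dg$. These maps are Lipschitz and monotone on $L^2$. Such a system has a unique solution $X^s$ on any horizon; this is \cite[Lemma 2.1]{BHTY1} with $\Gamma_\beta=0$ and with $\beta$ equal to the adjoint variable. The equilibria correspond to the fixed points of $s\mapsto\sigma(\cdot,\lr(X^s_\cdot))$. This map is a contraction once we prove that
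\begin{equation}\label{anglebound}
\|X_t^s-X_t^{s'}\|_2^2\le\delta^{-1}v_\lambda(t)H^2,\qquad H:=\sup_t|s_t-s_t'| .
\end{equation}

The differences satisfy \eqref{diff}, with $\e[q\cdot z]\ge\delta\|q\|_2\|z\|_2$. Set
\[
B:=\e[z\cdot P],\qquad M:=\|z\|_2\|P\|_2,\qquad S:=\delta M-B,\qquad K:=\frac{1-\delta^2}{2\delta}H^2 .
\]
By \eqref{angle}, $S(T)\le0$. Where $S>K$, we have $M>0$. There, with $\gamma:=\|P\|_2/\|z\|_2$, It\^o's formula gives
\[
\dot M=-\gamma B+\frac\gamma2|h|^2-\frac{\e[P\cdot q]}\gamma+\frac{\|\zeta\|_2^2}{2\gamma},\qquad\dot B=-\gamma M-\e[q\cdot z]+\e\tr[h^*\zeta].
\]
Now $\frac\delta\gamma\e[P\cdot q]\le\delta\|z\|_2\|q\|_2\le\e[q\cdot z]$, and $\e\tr[h^*\zeta]\le\frac\delta{2\gamma}\|\zeta\|_2^2+\frac\gamma{2\delta}|h|^2$. Using also $M+B\ge0$, we obtain
\[
\dot S\ge\gamma(M-\delta B-K)\ge\gamma(S-K)>0 .
\]
So if $S$ exceeded $K$ at some time, it would do so at $T$. Hence $-(1+\delta)B\le S\le K$ on $[0,T]$. It follows that
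\[
\frac d{dt}\|z\|_2^2=-2B+|h|^2-2\lambda\|z\|_2^2\le\frac{H^2}\delta-2\lambda\|z\|_2^2,
\]
which proves \eqref{anglebound}.
\end{proof}

\subsection{State-dependent volatility in dimension one}
We now take $n=1$ and consider a system of the general form studied in \cite{HT}:
\begin{equation}\label{gen}
\left\{\begin{aligned}
&\partial_tu+a(t,x,m_t)u_{xx}+\hr(t,x,m_t,u_x)=0,\qquad u(T,x)=g(x,m_T);\\
&\partial_tm-(a(t,x,m_t)m)_{xx}+(\hr_y(t,x,m_t,u_x)m)_x=0,\qquad m|_{t=0}=m_0,
\end{aligned}\right.
\end{equation}
where $a=\frac12\sigma^2$ and $\hr=\hr(t,x,m,y)$. A solution is understood as in Remark~\ref{rk:pde}, with in addition $u_x\in C^{1,2}([0,T)\times\br)$. Let $L\ge1$.

\medskip
\textbf{(B1)} The function $\hr$ is $C^2$ in $(x,y)$, $g$ is $C^2$ in $x$, and $a$ is $C^1$ in $x$. The functions $\sigma,a_x,\hr_x,\hr_y$ are jointly continuous. The functions $\sigma$, $a_x$ and $\hr_y$ are $L$-Lipschitz in $x$ and in $m\in\pr_2$. The functions $\hr_x$ and $g_x$ are $L$-Lipschitz in $m$. Moreover, $-L\le\hr_{yy}\le-1/L$.

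\medskip
\textbf{(B2)} We have $\hr_{xx}\ge\lambda^2$ and $g_{xx}\ge\lambda$.

\begin{theorem}\label{thm:1d}
There is $\lambda_0$, depending only on $L$, with the following property. Under (B1) and (B2) with $\lambda\ge\lambda_0$, FBPDEs \eqref{gen} have at most one solution, for every $T$ and every $m_0\in\pr_2$.
\end{theorem}

\begin{proof}
Let $(u,m)$ and $(u',m')$ be solutions, and set $V=u_x$, $V'=u'_x$. Take any $H>0$ with $H\ge\sup_td_2(m_t,m_t')$. With $c:=4L^3$ and $\mu:=17L^5$, we claim that for large $\lambda$,
\begin{equation}\label{1dpoint}
(x-x')(V(t,x)-V'(t,x'))\ge\mu|x-x'|^2-cH^2 .
\end{equation}
By symmetry we may assume $x>x'$. The function $V$ solves
\[
\partial_tV+aV_{xx}+(a_x+\hr_y)V_x+\hr_x=0 .
\]
Let $X$ start from $x$ at time $t$, with drift $a_x+\hr_y$ and volatility $\sigma$ evaluated along $(u,m)$. Define $X'$ from $x'$ and $(u',m')$ in the same way, with the same Brownian motion. Put $z=X-X'$ and $y=V(\cdot,X)-V'(\cdot,X')$. Until $z$ reaches zero,
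\[
dz=(-ky+e)\,dt+h\,dW,\qquad dy=-q\,dt+\zeta\,dW,
\]
where
\[
1/L\le k\le L,\quad|e|\le2L(z+H),\quad|h|\le L(z+H),\quad q\ge\lambda^2z-L|y|-LH.
\]

Let $\Gamma:=y-\mu z+cH^2/z$ and $B:=\mu+cH^2/z^2$. The drift of $\Gamma$ is $-q+B(ky-e)+cH^2h^2/z^3$. Since $B\ge2L^2$, we have $L|y|+Bky\le B\phi(y)$ for the increasing function $\phi(y):=2Ly^+-y^-/(2L)$. So when $\Gamma<0$, this drift is at most $H(Q(r)-\lambda^2r)$, where $r=z/H$ and
\[
Q(r):=L+\Big(\mu+\frac c{r^2}\Big)\Big(\phi\Big(\mu r-\frac cr\Big)+2L(1+r)\Big)+\frac{cL^2(1+r)^2}{r^3}.
\]
We have $r^3Q(r)\to-cL^2$ as $r\to0$, and $Q(r)=O(r)$ as $r\to\infty$. So we can choose $\lambda_0\ge\mu+1$, depending only on $L$, such that $Q(r)\le\lambda_0^2r$ for all $r>0$.

For $\lambda\ge\lambda_0$, the process $\Gamma^-$ is then a local submartingale, bounded by $|y|+\mu|z|$. If $z$ reaches zero, then $\Gamma\to+\infty$. Otherwise $\Gamma_T\ge z_T-LH+cH^2/z_T\ge0$. In both cases $\Gamma^-$ ends at zero, so it vanishes. This proves \eqref{1dpoint}.

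Now let $X,X'$ have the drifts $\hr_y$ instead, and the same initial value with law $m_0$. Their laws are $m_t$ and $m_t'$. By \eqref{1dpoint}, their difference $z$ satisfies
\[
\frac d{dt}\e z^2\le-\frac{2\mu}L\e z^2+2LcH^2+6L^2(\e z^2+H^2)\le-28L^4\,\e z^2+14L^4H^2 .
\]
So $\sup_td_2(m_t,m_t')^2\le H^2/2$ for every admissible $H$, which forces $m=m'$. We can therefore let $H\to0$ in \eqref{1dpoint}. Letting $x'$ tend to $x$ from each side then gives $V=V'$. The first equation of \eqref{gen} yields $u=u'$.
\end{proof}

\section{Extremal problems}\label{sec:ex}
We return to MFG \eqref{mfg} and fix a chamber $C$ of $R$. For $\mu>0$, set
\[
g_\mu(x):=\frac\mu2|x|^2-\log\Pi(x),\quad x\in C,\qquad\Lambda_\mu:=\frac\mu2(n+2N).
\]
By \eqref{harm},
\begin{equation}\label{erg}
\frac12\Delta g_\mu-\frac12|Dg_\mu|^2+\frac{\mu^2}2|x|^2=\Lambda_\mu\quad\text{in }C .
\end{equation}
Both examples approximate the problem in which the players must stay in $\bar C$.

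\subsection{The stationary threshold is exact}

\begin{theorem}\label{thm:sharp}
Let $\lambda>0$ and $L\kappa_p>\sqrt{2\lambda}$. There are a cost $f(x)$ with $f-\frac{\lambda^2}2|x|^2\in\kr$ and a volatility $\sigma(m)\in\{cI:1\le c\le2\}$ satisfying (A1) for which there is a continuum of stationary equilibria.
\end{theorem}

\begin{proof}
Let
\[
f_k(x):=\frac{\lambda^2}2|x|^2+k\sum_{\nu\in R_C}\big((\nu\cdot x)^-\big)^2 .
\]
Let $\psi_k>0$ be the normalized ground state of $\mathcal A_k:=-\frac12\Delta+f_k$ in $L^2(\br^n)$. Let $\psi$ be the normalized multiple of $e^{-g_\lambda}\mathbf 1_C$. By \eqref{erg}, $\psi$ is a positive Dirichlet eigenfunction of $-\frac12\Delta+\frac{\lambda^2}2|x|^2$ in $C$, with eigenvalue $\Lambda_\lambda$. So it is the unique nonnegative normalized ground state of this operator.

Testing $\mathcal A_k$ with $\psi$ gives $\int(\frac12|D\psi_k|^2+f_k\psi_k^2)\,dx\le\Lambda_\lambda$. Thus a subsequence of $\psi_k$ converges weakly in $H^1$ and strongly in $L^2$. The limit vanishes outside $\bar C$ and has energy at most $\Lambda_\lambda$, so it is $\psi$. Under the measure $\psi^2dx$, the variable $|x|$ has a density proportional to $r^{n+2N-1}e^{-\lambda r^2}$. Hence $|\psi^2dx|_p=\kappa_p/\sqrt{2\lambda}>1/L$. By Fatou's lemma, we can fix $k$ such that
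\[
M:=|\psi_k^2dx|_p>1/L .
\]

Set $f:=f_k$ and $u:=-\log\psi_k$. Since $f\in C^{1,1}$, we have $u\in C^3$, and $\frac12\Delta u-\frac12|Du|^2+f$ is constant. We check that $D^2u$ is bounded. By the Hopf--Cole transformation, $u^T:=-\log(e^{-T\mathcal A_k}e^{-|\cdot|^2})$ is the value at time zero of \eqref{control} with $s=I$ and $g=|x|^2$. It is convex. Perturbing the optimal state by $\pm e^{-t}y$ gives
\[
0\le u^T(x+y)+u^T(x-y)-2u^T(x)\le K|y|^2,
\]
with $K$ independent of $T$. After normalization, $e^{-u^T}\to\psi_k$ in $L^2$ as $T\to\infty$. So $u$ satisfies the same inequalities.

The diffusion $dX=-Du(X)\,dt+dW$ with $X_0\sim\psi_k^2dx$ is stationary. Together with $Y=Du(X)$ and $Z=D^2u(X)$, it solves \eqref{statfb} with volatility $I$. Since $Df$ is positively homogeneous of degree one, $(cX,cY,cZ)$ solves \eqref{statfb} with volatility $cI$. Define
\[
\sigma(m):=\min\big\{2,\max\{1,|m|_p/M\}\big\}\,I .
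\]
It satisfies (A1), and $\lr(cX_0)$ is a stationary equilibrium for each $c\in[1,2]$.
\end{proof}

\begin{remark}\label{rk:sharp}
Let $\lambda>0$. If \eqref{moment} held for all $T$ with a constant smaller than $\kappa_p$, the proof of Theorem~\ref{thm:stat} would contradict Theorem~\ref{thm:sharp}. A constant smaller than $N$ in \eqref{point} would improve \eqref{moment} for $p=2$, by It\^o's formula. So both constants are optimal.
\end{remark}

\subsection{Finite horizons}
For costs independent of $m$, Theorem~\ref{thm:mfg} gives uniqueness when $NL^2v_\lambda(T)<1/3$. The next result is a converse up to a numerical factor, which we have not optimized.

\begin{theorem}\label{thm:finite}
Let $NL^2v_\lambda(T)\ge144$. Then MFG \eqref{mfg} has at least two equilibria for some smooth costs $f(x)$, $g(x)$ satisfying (C), some Gaussian $m_0$, and some bounded uniformly elliptic $\sigma(t,m)$ satisfying (A1) for all $p\in[1,2]$.
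\end{theorem}

\begin{proof}
Let $\mu:=\max\{\lambda,2/T\}$ and $r:=\sqrt{N/(2\mu)}$. Since $\mu\le2/v_\lambda(T)$, we have $Lr\ge6$.

\emph{Step 1: a constrained problem.} Take $f=\frac{\mu^2}2|x|^2$ on $\bar C$ and $g=g_\mu$ on $C$, both equal to $+\infty$ elsewhere. Take $\xi=0$ and $s=\mathbf 1_{(t_0,T]}I$, where $0<t_0\le T$. Let $x_0\in C$ minimize
\[
\Phi(x):=\frac\mu2\coth(\mu t_0)|x|^2+g_\mu(x)=\frac{|x|^2}{2v_\mu(t_0)}-\log\Pi(x).
\]
By \eqref{harm}, $|x_0|^2=Nv_\mu(t_0)$. We claim that the optimal state is
\begin{equation}\label{dyson}
X_t=\frac{\sinh\mu t}{\sinh\mu t_0}\,x_0\quad(t\le t_0),\qquad dX_t=-Dg_\mu(X_t)\,dt+dW_t\quad(t>t_0).
\end{equation}

The function $g_\mu$ tends to $+\infty$ at $\partial C$ and at infinity. By \eqref{erg}, the drift of $g_\mu(X)$ after $t_0$ is $\Lambda_\mu-f-\frac12|Dg_\mu|^2\le\Lambda_\mu$. So $X$ stays in $C$ and does not explode. Localization and Fatou's lemma show that its total cost is at most $\Phi(x_0)+\Lambda_\mu(T-t_0)$.

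Conversely, a state $\tilde X$ of finite cost stays in $\bar C$. Its cost on $[0,t_0]$ is at least $\frac\mu2\coth(\mu t_0)|\tilde X_{t_0}|^2$, path by path. For $\eps>0$, the function
\[
u^\eps(t,x):=\frac\mu2|x|^2-\log\Pi(x+\eps e^{-\mu t}\rho)+\Lambda_\mu(T-t)
\]
is smooth near $[0,T]\times\bar C$. On this set its gradient has linear growth, and $u^\eps(T,\cdot)\le g$. By \eqref{harm}, it solves $\partial_tu^\eps+\frac12\Delta u^\eps-\frac12|Du^\eps|^2+f=0$ there. It\^o's formula shows that the expected cost after $t_0$ is at least $\e\,u^\eps(t_0,\tilde X_{t_0})$. As $\eps\downarrow0$, monotone convergence bounds the total cost from below by $\Phi(x_0)+\Lambda_\mu(T-t_0)$. This proves the claim.

\emph{Step 2: separation of two flows.} Let $X$ and $X'$ be the states \eqref{dyson} for $t_0=T/2$ and $t_0=T$. For $t\in[T/2,T]$, put
\[
\eta:=e^{-\mu T/2}\le e^{-1},\qquad y:=e^{-\mu(t-T/2)}\in[\eta,1].
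\]
Then $|X_t'|\le re^{-\mu(T-t)}=r\eta/y$. After time $T/2$ we have
\[
d|X|^2=(n+2N-2\mu|X|^2)\,dt+2X\cdot dW.
\]
So $|X_t|$ has the law of $|y(X_{T/2},0)+\sqrt{v_\mu(t-T/2)}\,G_{n+2N}|$. We group the last $2N$ coordinates in pairs and use Jensen's inequality, with $(\e|G_2|)^2=\pi/2$. This gives
\[
\frac{\e|X_t|-|X_t'|}{r}\ge\Big(y^2(1-\eta^2)+\frac\pi2(1-y^2)\Big)^{1/2}-\frac\eta y .
\]
For $y\ge1/2$, the square root exceeds $0.92$ and $\eta/y<0.74$. For $y\le1/2$, the square root exceeds $1.18$ and $\eta/y\le1$. Therefore $\e|X_t|-|X_t'|\ge0.18\,r>1/L$ on $[T/2,T]$.

\emph{Step 3: regularization.} Let $\phi\ge0$ be smooth and convex, with bounded second derivative and zero set $[0,\infty)$. Define $\ell_k$ by $\ell_k(1)=0$, $\ell_k'(1)=-1$ and $\ell_k''(\tau)=(\tau^2+1/k)^{-1}$. Then $\ell_k$ increases to $-\log$ on $(0,\infty)$ and to $+\infty$ elsewhere. The smooth costs
\[
\frac{\mu^2}2|x|^2+k\sum_{\nu\in R_C}\phi(\nu\cdot x),\qquad\frac\mu2|x|^2+\sum_{\nu\in R_C}\ell_k(\nu\cdot x)
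\]
satisfy (C), because $\mu\ge\lambda$ and $|x|^2\in\kr$. They increase to the costs of Step 1. By Lemma~\ref{lem:mono}, for one large $k$ the corresponding optimal states still satisfy
\begin{equation}\label{gap}
\inf_{T/2\le t\le T}\big(\e|X_t|-\e|X_t'|\big)>1/L .
\end{equation}
We fix these costs. Let $\chi:[0,T]\to[0,1]$ be smooth, equal to $0$ on $[0,T/2]$ and to $1$ on $[T/2+\eps,T]$. Replace $\xi$ by $\eps G_n$, and the two volatilities by $(\eps+\chi)I$ and $\eps I$. The optimal states depend continuously on $(\xi,s)$ in $L^2$, so \eqref{gap} persists for small $\eps>0$. For these final states, define
\[
\sigma(t,m):=\Big(\eps+\chi(t)\min\big\{1,\,L(|m|_1-\e|X_t'|)^+\big\}\Big)I .
\]
This volatility is bounded and uniformly elliptic, and it satisfies (A1). We have $\sigma(t,\lr(X_t'))=\eps I$, and \eqref{gap} gives $\sigma(t,\lr(X_t))=(\eps+\chi(t))I$. So $\lr(X_\cdot)$ and $\lr(X_\cdot')$ are two distinct equilibria.
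\end{proof}

\begin{remark}
By Example~\ref{ex}(iii), when $n\ge2$ the hypothesis of Theorem~\ref{thm:finite} can be met for any $L>0$, $T>0$ and $\lambda\ge0$. Thus, for costs independent of $m$, a uniqueness condition that allows $L>0$ and involves only $L$, $T$ and the moduli of convexity exists if and only if $n=1$.
\end{remark}

\end{document}
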